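\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=1.15in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\spn}{span}
\renewcommand{\epsilon}{\varepsilon}
\def\R{\mathbb{R}}
\def\T{\mathbb{T}}
\def\Sph{\mathbb{S}}
\def\E{\mathbb{E}}
\def\Prob{\mathbb{P}}
\def\bfK{{\bf K}}
\def\bfR{{\bf R}}
\def\bfD{{\bf D}}
\def\bfB{{\bf B}}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cG{\mathcal{G}}
\def\cR{\mathcal{R}}
\def\cW{\mathcal{W}}
\def\one{{\bf 1}}
\numberwithin{equation}{section}

\title{Sharp rates of convergence of minimum weighted norm interpolation to kernel interpolation}
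\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li proved that, on a fixed data set, the minimum weighted norm interpolant with $p$ parameters converges to a kernel interpolant as $p\to\infty$. We find the rate of this convergence and its dependence on the number $n$ of samples. For Sobolev weights of order $s>d/2$ on the $d$-dimensional torus or sphere, and for quasi-uniform samples, the sharp rate is $(n/p)^{2s/d-1}$ as soon as $p\geq Cn$. Independent random samples have neither good separation nor bounded mesh ratio. We prove that, for noisy data, they nevertheless give the same sharp rate in $L^q$ when $2\leq q<d/3$, and a power of $n/p$ when $2\leq q<d$. The threshold $d/3$ is optimal for $s>d/2+1$, and the threshold $d$ is optimal for $s<d/2+1$. For $s>d/2+1$ and $p\geq n^2$, we also find the exact exponent for worst case data on random samples in dimensions $d\geq2$.
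\end{abstract}

{\bf AMS Math Classification:} 41A05, 41A25, 42A15, 60D05

\section{Introduction}

\subsection{Motivation}

Models with many parameters are often studied through a kernel limit. Such a limit describes a finite model only if the two are already close for the given numbers of parameters and samples. Since both numbers are large in applications, one needs a comparison that remains valid when they grow together.

A basic case was treated by Li \cite{li}. Fix an orthonormal sequence $\Phi$, a weight $\omega$, and data $y$ on a set $X$ of $n$ points. Among the interpolants spanned by the first $p$ elements of $\Phi$, let $f_p$ be the one of least weighted norm. The main theorem of \cite{li}, Theorem 3.1 there, says that $f_p$ tends in $L^q$ to the kernel interpolant $f_\infty$. The generalization error therefore levels off at that of $f_\infty$, a value which Li calls the plateau.

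That theorem keeps $X$ fixed and states no rate. Its proof gives an inequality involving the inverses of two kernel matrices. For Sobolev weights of order $s$ in dimension $d$, with $\beta=2s/d-1$, this inequality guarantees convergence for $\pm1$ data only when $p\gg n^{2+2/\beta}$, even on a grid. We ask how far $f_p$ really is from $f_\infty$, and whether the ratio $p/n$ alone controls the distance.

\subsection{Contributions}

In the general setting of \cite{li}, we bound the distance from $f_p$ to $f_\infty$ by an explicit quantity. On spaces of finite measure, this quantity is the exact order in $p$ for every fixed $X$ (Proposition \ref{prop:general}).

Our main results are uniform in $X$. They concern the two examples of \cite{li}, trigonometric polynomials and spherical harmonics, with any weight $\omega_k\asymp k^{2s/d}$. Put $\nu=s-d/2$, and let $p\geq C_0n$ and $q\geq2$.
\begin{itemize}
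\item For quasi-uniform $X$, the largest value of $\|f_p-f_\infty\|_{L^q}$ over $\|y\|_2=1$ is comparable to $n^{-1/q}(n/p)^\beta$ (Theorem \ref{thm:quasi}).
\item For independent random points and noisy data, $\|f_p-f_\infty\|_{L^q}$ is at most of order $(n/p)^{\theta\beta}$ whenever $0<\theta\leq1$ and $(1+2\theta\min\{\nu,1\})q<d$. For $\theta=1$ there is a matching lower bound, and no logarithms are lost (Theorem \ref{thm:main}). This is the principal result.
\item For random points with $d\geq2$, $\nu>1$ and $p\geq n^2$, the worst case distance exceeds the quasi-uniform one by exactly the factor $n^{3/d+o(1)}$ (Theorem \ref{thm:worst}). As a consequence, the rate $(n/p)^\beta$ for noisy data fails when $3q>d$.
\item For random points with $\nu<1$ and $q\geq d$, there is no bound in terms of $p/n$ (Theorem \ref{thm:div}).
\end{itemize}

The difficulty with random points is that some pairs are very close, some regions are crowded, and others are empty. Operator norms are governed by these rare configurations. We instead estimate every singular value of the map $y\mapsto f_p-f_\infty$, so that each configuration is counted according to how often it occurs.

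\subsection{Related work}

For equally spaced points on the torus the problem can be diagonalized. Xie, Chou, Rauhut and Ward \cite{xie} computed the risk explicitly in that case, where aliasing already suggests the exponent $\beta$. For scattered points, Narcowich and Ward \cite{nw} and Chandrasekaran and Mhaskar \cite{cm} obtain well behaved polynomial interpolants whose degree is comparable to the inverse of the separation distance. For independent points this means $p\gtrsim n^2$. Griebel, Rieger and Zwicknagl \cite{grz} study truncated multiscale kernels with a truncation level coupled to the point set. These works are concerned with approximating a target function.

Comparisons with the limit $p=\infty$ on a fixed sample appear in \cite{li}, in \cite[Proposition A.12]{cheng}, and, for univariate polynomial bases, in the recent paper \cite{ww}. The size of the plateau itself for random samples is studied in \cite{bs,lzl}, among others. We are not aware of an earlier sharp estimate of $f_p-f_\infty$ for scattered points that is uniform in $n$.

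Several of our tools come from elsewhere. Bounding inverse Gram matrices through Lagrange polynomials built as products is a method from super-resolution \cite{ll,kn}. The splitting into separated subsets, with nearby points treated separately, is used in \cite[Section 3]{li2}. There the degree is dictated by the most crowded ball, so for random points it exceeds $n^{1/d}$ by an unbounded factor. We remove this factor by letting the points park on a tree of dyadic cubes. The generating function estimate for this process is familiar from parking on trees and the Derrida--Retaux recursion \cite{dr,gp,acch}. We also use a Remez-type inequality and Auerbach's maximal volume argument. The principle that the holes of a random set should be measured on average is taken from Krieg and Sonnleitner \cite{ks}.

\subsection{Organization}

Section \ref{sec:notation} fixes the setting, and Section \ref{sec:general} treats general bases and weights. Sections \ref{sec:quasi} and \ref{sec:random} contain the uniform results for quasi-uniform and random sampling sets. The proofs are given in three appendices, one for each of Sections \ref{sec:general}--\ref{sec:random}.

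\section{Notation and assumptions}
\label{sec:notation}

\subsection{Notation}

Functions and vectors are real. We write $\|\cdot\|_{L^q}$ for the norm of $L^q_\mu(\Omega)$, $\|\cdot\|_2$ for the Euclidean norm and the associated matrix norm, and $e_i$ for the coordinate vectors of $\R^n$. Inequalities between symmetric matrices are meant as quadratic forms. The decreasing rearrangement of $a_1,\dots,a_n$ is $a_1^*\geq\dots\geq a_n^*$. A linear map $T$ from $\R^n$ to a Hilbert space has singular values $\sigma_1(T)\geq\sigma_2(T)\geq\cdots$, with $\sigma_j(T)=0$ for $j>n$.

A set is \emph{$\rho$-separated} if its points are at mutual distance at least $\rho$. It is \emph{$\rho$-dense} if every point of $\Omega$ is within distance $\rho$ of it.

The positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, may depend on $d$, $s$, the constants in Definitions \ref{def:sob} and \ref{def:sets}, and fixed exponents such as $q,r,\theta$. Except in Proposition \ref{prop:general} and its proof, they do not depend on $n$, $p$ or $X$.

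\subsection{Main assumptions}

\begin{definition}[General setting, from \cite{li}]
\label{def:general}
Let $\mu$ be a Borel measure on a metric space $\Omega$, let $\Phi=\{\varphi_k\}_{k\geq1}$ be continuous and orthonormal in $L^2_\mu(\Omega)$, and let $0<\omega_k\to\infty$. The pair $\Phi,\omega$ is \emph{compatible} if
\[
K(x,x'):=\sum_{k\geq1}\omega_k^{-1}\varphi_k(x)\varphi_k(x')
\]
converges absolutely and uniformly to a bounded, continuous, square integrable kernel. Put $V_p:=\spn\{\varphi_k\}_{k\leq p}$. A set $X=\{x_1,\dots,x_n\}$ is a \emph{sampling set} if some $V_p$ interpolates all data on $X$. The least such $p$ is denoted by $p_X$.
\end{definition}

Let $H$ be the reproducing kernel Hilbert space of $K$, with norm $\|g\|_H^2=\sum_k\omega_k\widehat g_k^{\,2}$. Let $P_p$ be the orthogonal projection onto $V_p$, let $K_p$ be the $p$-th partial sum of $K$, and put $R:=K-K_p$. The matrices of $K,K_p,R$ on $X\times X$ are $\bfK,\bfK_p,\bfR$. We set $K_\infty=K$ and $V_\infty=H$. For $p_X\leq p\leq\infty$, the interpolant of $(X,y)$ of least norm in $V_p$ is given by the standard formula
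\begin{equation}
\label{eq:formula}
f_p=I_py:=\sum_{i=1}^nK_p(\cdot,x_i)(\bfK_p^{-1}y)_i,\qquad \|I_py\|_H^2=y^t\bfK_p^{-1}y.
\end{equation}
We write $\Delta:=I_p-I_\infty$ and measure it in the worst case and on average:
\[
\cW_q(p):=\sup_{\|y\|_2=1}\|f_p-f_\infty\|_{L^q},\qquad
\cA_q(p):=\Big(2^{-n}\sum_{y\in\{\pm1\}^n}\|f_p-f_\infty\|_{L^q}^q\Big)^{1/q}.
\]

\begin{definition}[Sobolev setting]
\label{def:sob}
Here $\Omega$ is the torus $\T^d$ or the sphere $\Sph^d$, and $\mu$ is the uniform probability measure. The sequence $\Phi$ is the real trigonometric basis ordered by $\ell^\infty$ degree, or a spherical harmonic basis ordered by degree. The weight satisfies $\omega_k\asymp k^{2s/d}$ for some real $s>d/2$. We put
\[
\nu:=s-\frac d2,\qquad \bar\nu:=\min\{\nu,1\},\qquad \beta:=\frac{2s}d-1,\qquad h:=n^{-1/d}.
\]
\end{definition}

In this setting $\Phi$ and $\omega$ are compatible, every finite set is a sampling set, and $H$ is the Sobolev space $W^s$ with an equivalent norm. No regularity of $k\mapsto\omega_k$ is assumed. We embed $\Omega$ in $\R^D$, as a product of $d$ equal circles or as a round sphere, scaled to have diameter one. We use the Euclidean distance $|x-x'|$, which is comparable to the geodesic one.

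\begin{definition}[Sampling schemes]
\label{def:sets}
Fix $\kappa\geq1$. We call $X$ \emph{quasi-uniform} if it is $h/\kappa$-separated and $\kappa h$-dense. We call $X$ \emph{random} if its points are independent with a common law $\mu_0$ satisfying $\kappa^{-1}\mu\leq\mu_0\leq\kappa\mu$.
\end{definition}

\section{The distance to the kernel interpolant}
\label{sec:general}

We begin with a fixed sampling set. For $z\in\R^n$ put $\cR z:=\sum_iz_iR(\cdot,x_i)$. The next statement is proved in Appendix \ref{app:general}.

\begin{proposition}
\label{prop:general}
In the general setting, for each $p\geq p_X$,
\begin{equation}
\label{eq:identity}
\Delta=(I_p\bfR-\cR)\bfK^{-1},\qquad P_p\Delta=I_p\bfR\bfK^{-1}.
\end{equation}
Let $2\leq q\leq\infty$, or $1\leq q\leq\infty$ if $\mu(\Omega)<\infty$. With a constant independent of $p$,
\[
\cW_q(p)\leq C\max_{1\leq i\leq n}\big(R(x_i,x_i)+\|R(\cdot,x_i)\|_{L^q}\big).
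\]
If $\mu(\Omega)<\infty$ or $q=2$, the reverse inequality holds with another such constant.
\end{proposition}

Since $R(\cdot,x_i)\to0$ uniformly and in $L^2$, this contains \cite[Theorem 3.1]{li}. The identity separates two effects of truncation. The term $\cR\bfK^{-1}y$ is the discarded part of $f_\infty$, and $I_p\bfR\bfK^{-1}y$ restores the interpolation conditions. The latter involves $I_p$ and $\bfK^{-1}$, both of which are sensitive to the geometry of $X$. The next two sections quantify this sensitivity.

\section{Quasi-uniform sampling sets}
\label{sec:quasi}

From now on we work in the Sobolev setting. For well distributed points, the distance can be determined up to constants in every dimension. The proof is in Appendix \ref{app:quasi}.

\begin{theorem}
\label{thm:quasi}
There is a constant $C_0$ such that, for every quasi-uniform $X$ and every $p\geq C_0n$, we have $p\geq p_X$ and
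\[
\cW_q(p)\asymp n^{-1/q}\Big(\frac np\Big)^{\beta}\quad(2\leq q\leq\infty),\qquad
\cA_q(p)\asymp\Big(\frac np\Big)^{\beta}\quad(2\leq q<\infty).
\]
\end{theorem}

In particular, $\|f_p-f_\infty\|_{L^2}\lesssim(n/p)^\beta\max_i|y_i|$ for arbitrary data. This improves the $L^2$ inequality in the proof of \cite[Theorem 3.1]{li} by a factor of order at least $n^{2+\beta}$. To bring $f_p$ within a small $L^2$ distance $\epsilon$ of $f_\infty$ for all data bounded by one, the over-parameterization factor $p/n\geq C_0$ has to be of order $\epsilon^{-1/\beta}$, and this suffices.

\section{Random sampling sets}
\label{sec:random}

The results of this section are proved in Appendix \ref{app:random}.

\subsection{Convergence uniformly in the sample size}

A random set has separation of order $n^{-2/d}$, so Theorem \ref{thm:quasi} does not apply to it. Our main theorem shows that the same rate can nevertheless hold, in the same range of $p$.

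\begin{theorem}
\label{thm:main}
Let $X$ be random and $d\geq3$. There are a constant $C_0$ and an event $\cG$, determined by $X$ and of probability at least $1-C\exp(-n^{1/(5d)})$, on which $p_X\leq C_0n$ and for which the following holds. Let $q\geq2$ and $0<\theta\leq1$ satisfy
\begin{equation}
\label{eq:condition}
(1+2\theta\bar\nu)\,q<d.
\end{equation}
Let $y_i=f(x_i)+\xi_i$, where $\|f\|_{W^s}\leq1$ and, conditionally on $X$, the $\xi_i$ are independent and centered with $\E(|\xi_i|^q\mid X)\leq1$. Then for all $n$ and all $p\geq C_0n$,
\begin{equation}
\label{eq:main}
\Big(\E\,\one_{\cG}\|f_p-f_\infty\|_{L^q}^q\Big)^{1/q}\leq C\Big(\frac np\Big)^{\theta\beta}.
\end{equation}
If $f=0$ and the $\xi_i$ are uniform random signs independent of $X$, then the left side is at least $c(n/p)^\beta$ for all large $n$ and all $p\geq C_0n$.
\end{theorem}

When $3q<d$ we may take $\theta=1$ for every $s$, and the exact rate is $(n/p)^{2s/d-1}$. In $L^2$ this covers all $s>d/2$ when $d\geq7$. It also covers $s=(d+1)/2$, the smoothness of the Laplace kernel, when $d\geq5$. Whenever $2\leq q<d$, some $\theta>0$ is admissible.

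Write $E_q(g,f_p):=\|g-f_p\|_{L^q}$ for the generalization error with respect to a target $g$. The triangle and Markov inequalities give a uniform version of \cite[Corollary 3.2]{li}.

\begin{corollary}
Under the assumptions of Theorem \ref{thm:main}, let $p\geq C_0n$ and $0<\delta<1$. With probability at least $1-\delta-C\exp(-n^{1/(5d)})$, every $g\in L^q$ satisfies
\[
\big|E_q(g,f_p)-E_q(g,f_\infty)\big|\leq C\delta^{-1/q}(n/p)^{\theta\beta}.
\]
\end{corollary}

Thus, in dimension three and higher, a number of parameters proportional to $n$ brings the $L^2$ error within any prescribed distance of the plateau.

The main probabilistic input is the following estimate. For a constant $A$, let $\Lambda_i$ be the least value of $\|T\|_{L^\infty}$ over polynomials $T$ on $\R^D$ of degree at most $An^{1/d}$ with $T(x_i)=1$ and $T(x_j)=0$ for $j\neq i$. If there is no such polynomial, put $\Lambda_i=\infty$.

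\begin{proposition}
\label{prop:lagrange}
Let $X$ be random and $d\geq2$. There is a constant $A$ such that, for all $0<r<d$ and $u>0$,
\[
\Prob(\Lambda_i>u)\leq C_ru^{-r}+C\exp(-cn^{1/(3d)}).
\]
\end{proposition}

\subsection{Arbitrary data and sharpness of the thresholds}

Data chosen with knowledge of $X$ can exploit the closest pairs of points. The next theorem measures the resulting loss.

\begin{theorem}
\label{thm:worst}
Let $X$ be random, $d\geq2$ and $\epsilon>0$. With probability tending to one as $n\to\infty$, the following hold for all $2\leq q\leq\infty$.
\begin{enumerate}[(a)]
\item For all $p\geq C_0n$, we have $\cW_q(p)\leq n^{(1+2\bar\nu)/d-1/q+\epsilon}(n/p)^\beta$.
\item If $\nu>1$, then for all $p\geq n^2$, we have $\cW_q(p)\geq n^{3/d-1/q-\epsilon}(n/p)^\beta$.
\end{enumerate}
\end{theorem}

For $\nu>1$ the two exponents agree. Moreover, $\cA_q\geq\cW_q$ by \eqref{eq:khintchine} below. Taking $p=n^2$ in (b) therefore shows that, for $\nu>1$, inequality \eqref{eq:main} can hold only if
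\[
\big(3-2\nu(1-\theta)\big)\,q\leq d.
\]
For $\theta=1$ this reads $3q\leq d$. Apart from the endpoint, \eqref{eq:condition} is thus necessary and sufficient for the full rate whenever $\nu>1$. Letting $\nu\downarrow1$ shows that, for each $\theta$, the condition $(1+2\theta)q<d$ is the best one valid for all $s$, again up to the endpoint.

Finally, the restriction $q<d$ cannot be removed.

\begin{theorem}
\label{thm:div}
Let $X$ be random, $d\geq1$, $\nu<1$ and $\max\{2,d\}\leq q<\infty$. For every fixed $L\geq1$,
\[
\min_{p_X\leq p\leq Ln}\cA_q(p)\longrightarrow\infty\quad\text{in probability as }n\to\infty,
\]
where an empty minimum is infinite.
\end{theorem}

In particular, Theorem \ref{thm:main} does not extend to $L^2$ in dimensions one and two. We do not determine the best exponent for each individual $s$ when $\theta=1$ is not admissible, nor the best value of $C_0$.

\appendix

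\section{Proofs for Section \ref{sec:general}}
\label{app:general}

\begin{proof}[Proof of Proposition \ref{prop:general}]
By \eqref{eq:formula},
\[
\Delta y=\sum_iK_p(\cdot,x_i)\big((\bfK_p^{-1}-\bfK^{-1})y\big)_i-\cR\bfK^{-1}y.
\]
Since $\bfK_p^{-1}-\bfK^{-1}=\bfK_p^{-1}\bfR\bfK^{-1}$ and $P_p\cR=0$, we obtain \eqref{eq:identity}.

The space $H$ embeds continuously in $L^2\cap L^\infty$, and hence in $L^q$ for the stated $q$. Also $\|I_pz\|_H\leq\|I_{p_X}z\|_H$. So the maps $I_p\colon\R^n\to L^q$ are bounded uniformly in $p$. As $\bfR\geq0$, its norm lies between $\max_iR(x_i,x_i)$ and $n\max_iR(x_i,x_i)$. The upper bound now follows from \eqref{eq:identity}.

Each $\varphi_k$ is bounded, because $\varphi_k(x)^2\leq\omega_kK(x,x)$. If $\mu(\Omega)<\infty$ or $q=2$, the first $p_X$ coefficients are therefore bounded functionals on $L^q$. For $\Delta y$ they equal $\omega_k^{-1}\sum_iz_i\varphi_k(x_i)$, where $z=\bfK_p^{-1}\bfR\bfK^{-1}y$. By the definition of $p_X$, this is an injective linear function of $z$, and the function does not depend on $p$. Since $\|\bfK_p\|_2\leq\|\bfK\|_2$, it follows that $\|\bfR\|_2\leq C\cW_q(p)$. Finally, $R(\cdot,x_i)=I_p\bfR e_i-\Delta\bfK e_i$ has $L^q$ norm at most $C\cW_q(p)$.
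\end{proof}

\section{Proofs for Section \ref{sec:quasi}}
\label{app:quasi}

The lemmas in this appendix are deterministic and do not assume quasi-uniformity. They are used again in Appendix \ref{app:random}.

\subsection{Preparation}

Let $\Pi_N$ consist of the restrictions to $\Omega$ of polynomials of degree at most $N$. We use the following classical facts about the torus and the sphere; see \cite{dx,fm,mnw}.
\begin{enumerate}
\item[(P1)] We have $\Pi_N\subseteq V_m$ if $N\geq1$ and $m\geq CN^d$. Also $\sum_{k\leq m}\varphi_k(x)^2\lesssim m$.
\item[(P2)] (De la Vall\'ee Poussin means, with the Nikolskii and Bernstein inequalities.) There are operators $J_m$, diagonal in $\Phi$ with entries in $[0,1]$, equal to the identity on $V_m$ and with range in $V_{Cm}$, such that
\[
\|J_mg\|_{L^\infty}+m^{-1/d}\Lip(J_mg)\lesssim m^{1/q}\|g\|_{L^q}
\]
uniformly in $1\leq q\leq\infty$.
\item[(P3)] (Marcinkiewicz--Zygmund inequalities.) Let $g\in V_m$ and let $Z\subseteq\Omega$ be finite. If $Z$ is $\rho$-separated, then $\sum_{z\in Z}g(z)^2\lesssim(m+\rho^{-d})\|g\|_{L^2}^2$. If $Z$ is $\rho$-dense and $m\leq c\rho^{-d}$, then $\|g\|_{L^2}^2\lesssim\rho^d\sum_{z\in Z}g(z)^2$.
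\end{enumerate}

The sampling inequalities below are also well known. We include their short derivation.

\begin{lemma}
\label{lem:sampling}
Let $0<\rho\leq1$, let $Z\subseteq\Omega$ be finite, and let $g\in W^s$.
\begin{enumerate}[(a)]
\item If $Z$ is $\rho$-separated, then $\rho^d\sum_{z\in Z}g(z)^2\lesssim\|g\|_{L^2}^2+\rho^{2s}\|g\|_{W^s}^2$.
\item If $Z$ is $\rho$-dense, then $\|g\|_{L^2}^2\lesssim\rho^d\sum_{z\in Z}g(z)^2+\rho^{2s}\|g\|_{W^s}^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $g=\sum_{l\geq0}g_l$, where $g_0$ contains the indices $k\leq\rho^{-d}$ and $g_l$ those in $(2^{l-1}\rho^{-d},2^l\rho^{-d}]$. By (P3), $(\rho^d\sum_zg_l(z)^2)^{1/2}\lesssim2^{l/2}\|g_l\|_{L^2}$. For $l\geq1$ this is at most $C2^{l(1/2-s/d)}\rho^s\|g\|_{W^s}$, which is summable.

(b) Replace $Z$ by a maximal $\rho$-separated subset, which is $2\rho$-dense. Let $m=\lfloor c(2\rho)^{-d}\rfloor$, with $P_0=0$. Then $\|g-P_mg\|_{L^2}\lesssim\rho^s\|g\|_{W^s}$. Apply (P3) to $P_mg$ and part (a) to $g-P_mg$.
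\end{proof}

For $M\geq1$, let $M'$ be the least odd integer with $M'\geq M$, and define
\[
\psi_M(z):=\Big(\frac{\sin(M'\arcsin|z|)}{M'|z|}\Big)^{2d},\qquad z\in\R^D,\ |z|\leq1.
\]
This is a polynomial in $z$ of degree at most $CM$. It satisfies $\psi_M(0)=1$ and $0\leq\psi_M(z)\leq\min\{1,(M|z|)^{-d-1}\}$. Hence $\int\psi_M(w-x)\,d\mu(w)\lesssim M^{-d}$ for $x\in\Omega$. Each $w$ is at distance at least $|x-x'|/2$ from $x$ or from $x'$, so
\begin{equation}
\label{eq:overlap}
\int\psi_M(w-x)\psi_M(w-x')\,d\mu(w)\lesssim M^{-d}(1+M|x-x'|)^{-d-1}.
\end{equation}
Let $\bfD_m$ denote the matrix of the kernel $\sum_{k\leq m}\varphi_k(x)\varphi_k(x')$ on the point set under consideration.

\begin{lemma}
\label{lem:separated}
Let $Z\subseteq\Omega$ be $\rho$-separated, where $0<\rho\leq1$.
\begin{enumerate}[(a)]
\item Let $a\geq1$ and let $x\in\Omega$ satisfy $\dist(x,Z)\geq\rho$. Some $U\in\Pi_{Ca/\rho}$ vanishes on $Z$ and satisfies $\|U\|_{L^\infty}\leq1$ and $U(x)\geq1-1/(2a)$.
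\item If $m\geq C\rho^{-d}$, then all eigenvalues of $\bfD_m$ on $Z$ are comparable to $m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Counting points in dyadic annuli shows that, if $M\geq C_1a/\rho$ with $C_1$ large, then for all $w\in\Omega$,
\begin{equation}
\label{eq:packing}
\sum_{z\in Z,\ |z-w|\geq\rho/2}\psi_M(w-z)\leq C(M\rho)^{-d-1}\leq\frac1{4a}.
\end{equation}
At most one point of $Z$ is omitted from this sum, so the full sum is at most $5/4$. The symmetric matrix $\bfB=(\psi_M(z-z'))_{z,z'\in Z}$ has unit diagonal, and its off-diagonal row sums are at most $1/4$.

(a) Take $M=C_1a/\rho$. By the Neumann series, the entries of $v=\bfB^{-1}(1,\dots,1)^t$ lie in $[2/3,4/3]$. Put $U=1-\sum_zv_z\psi_M(\cdot-z)$. It vanishes on $Z$ and takes values in $[-2/3,1]$. The bound on $U(x)$ follows from \eqref{eq:packing}.

(b) The upper bound is the dual form of the first inequality in (P3). For the lower bound take $a=1$ and $M=cm^{1/d}\geq C_1/\rho$, with $c$ so small that $F=\sum_zv_z\psi_M(\cdot-z)$ lies in $V_m$ for every vector $v$. By Cauchy--Schwarz, $F^2\leq\frac54\sum_zv_z^2\psi_M(\cdot-z)$, so $\|F\|_{L^2}^2\lesssim\|v\|_2^2/m$. The claim follows from
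\[
\tfrac34\|v\|_2^2\leq v^t\bfB v=\sum_zv_zF(z)\leq\|F\|_{L^2}(v^t\bfD_mv)^{1/2}.\qedhere
\]
\end{proof}

\paragraph{Normalization.} Multiplying $\omega$ by a positive number changes none of the interpolants. In the rest of the paper we multiply it by $n^{-\beta}$, and $H$, $K$, $R$ refer to the new weight. We assume $p\geq n$. Thus
\[
\omega_k\asymp n(k/n)^{1+\beta},\qquad\|g\|_H^2\asymp n^{-\beta}\|g\|_{W^s}^2,\qquad\alpha:=(n/p)^\beta\leq1.
\]
We use two further Hilbert norms on $H$:
\[
\|g\|_*^2:=n\|g\|_{L^2}^2+\|g\|_H^2,\qquad
\|g\|_\diamond^2:=n\|g\|_{L^2}^2+\|P_pg\|_H^2+\alpha\|g-P_pg\|_H^2.
\]
Suppose that $P_pu=0$ and that $Z$ is $h$-separated. The growth of $\omega$, and Lemma \ref{lem:sampling}(a) with $\rho=p^{-1/d}$, give
\begin{equation}
\label{eq:tail}
n\|u\|_{L^2}^2\lesssim\alpha\|u\|_H^2,\qquad\sum_{z\in Z}u(z)^2\lesssim\alpha\|u\|_H^2.
\end{equation}
The same lemma, with one point and $\rho=h$, gives $\|g\|_{L^\infty}\lesssim\|g\|_*$. Applying this to $P_pg$, and \eqref{eq:tail} to $g-P_pg$, we get $\|g\|_{L^\infty}\lesssim\|g\|_\diamond$. By H\"older's inequality,
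\begin{equation}
\label{eq:embed}
n^{1/q}\|g\|_{L^q}\lesssim\|g\|_\diamond\leq\|g\|_*,\qquad2\leq q\leq\infty.
\end{equation}

\subsection{Lemmas for the upper bound}

Fix the constant $A$ in the definition of $\Lambda_i$. Constants in this subsection may depend on it. Let $\delta_i$ be the distance from $x_i$ to the rest of $X$. For $1\leq j\leq n$, let $\rho_j$ be the least $\rho\geq h$ such that $X$ becomes $\rho$-dense after adding at most $j-1$ points. We describe close pairs, crowding and holes by
\[
t_i:=\max\{1,h/\delta_i\},\qquad b_i:=\sum_{l=1}^n\big(1+|x_i-x_l|/h\big)^{-d-1},\qquad\gamma_j:=(\rho_j/h)^s.
\]
These numbers, like the $\Lambda_i$, are at least one. Lemma \ref{lem:sampling}(b), applied to functions that vanish at the added points, shows that
\begin{equation}
\label{eq:holes}
\|g\|_*^2\lesssim\gamma_j^2\Big(\sum_ig(x_i)^2+\|g\|_H^2\Big)
\end{equation}
on a subspace of $H$ of codimension at most $j-1$.

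\begin{lemma}
\label{lem:matrices}
For every $X$,
\[
\bfR\lesssim\alpha\diag(b_i),\qquad\bfK^{-1}\lesssim\diag(t_i^{2\nu}).
\]
There is a constant $C_0$ such that, if all $\Lambda_i$ are finite, then $p_X\leq C_0n$ and, for $C_0n\leq p\leq\infty$,
\[
\bfK_p^{-1}\lesssim\diag(b_i\Lambda_i^2),\qquad\bfK^{-1}\lesssim\diag(b_i\Lambda_i^{2\bar\nu}).
\]
\end{lemma}

\begin{proof}
Let $u=\cR z$, and partition $\R^D$ into a grid of cubes of side $h$. If a cube contains $m$ points of $X$, each of them has $b_i\gtrsim m$. In each occupied cube choose a point of $X$ maximizing $|u|$. According to the parities of the cube coordinates, the chosen points split into $2^D$ sets that are $h$-separated. So \eqref{eq:tail} gives $\sum_iu(x_i)^2/b_i\lesssim\alpha\|u\|_H^2$. The first claim follows from
\[
z^t\bfR z=\|u\|_H^2=\sum_iz_iu(x_i)\lesssim\Big(\alpha\sum_ib_iz_i^2\Big)^{1/2}\|u\|_H.
\]

By \eqref{eq:formula}, $y^t\bfK_p^{-1}y\leq\|F\|_H^2$ for any interpolant $F\in V_p$. Let $\chi$ be a smooth function on $\R^D$, supported in $\{|z|<1/2\}$, with $\chi(0)=1$. The terms of
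\[
F=\sum_iy_i\chi\big(t_i(\cdot-x_i)/h\big)
\]
have disjoint supports, and $F$ interpolates $y$. For integers $m\geq0$ we have $\|F\|_{W^m}^2\lesssim\sum_iy_i^2(h/t_i)^{d-2m}$. Interpolating the linear map $y\mapsto F$ from weighted $\ell^2$ spaces to Sobolev spaces gives the same bound with $s$ in place of $m$. Since $n^{-\beta}=h^{2\nu}$, this is the second claim.

Next let $T_i$ attain the minimum defining $\Lambda_i$, and take $F=\sum_iy_iT_i\psi_{1/h}(\cdot-x_i)$. This function interpolates $y$, and by (P1) it lies in $V_{C_0n}$ for a suitable integer $C_0$. By \eqref{eq:overlap},
\[
\|F\|_H^2\lesssim n\|F\|_{L^2}^2\lesssim\sum_{i,l}\frac{|y_i|\Lambda_i\,|y_l|\Lambda_l}{(1+|x_i-x_l|/h)^{d+1}}\leq\sum_ib_i\Lambda_i^2y_i^2.
\]
This proves the third claim, and the fourth when $\nu\geq1$. By (P2), $1\leq\delta_i\Lip(T_i)\lesssim\delta_i\Lambda_i/h$ when $n\geq2$, so $t_i\lesssim\Lambda_i$. For $\nu<1$ the fourth claim thus follows from the second.
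\end{proof}

\begin{lemma}
\label{lem:singular}
Suppose that all $\Lambda_i$ are finite and $p\geq C_0n$. Let $T$ be either $\Delta$ or $\Delta\bfK^{1/2}$, viewed as a map into $(H,\|\cdot\|_\diamond)$. For $0\leq\theta\leq1$ and $1\leq j\leq n$,
\[
\sigma_{9j-8}(T)\lesssim\alpha^\theta\,\gamma_j\,(b_j^*)^3\,(\Lambda_j^*)^{1+2\theta\bar\nu}.
\]
\end{lemma}

\begin{proof}
Write $\gamma,b,\Lambda$ for $\gamma_j,b_j^*,\Lambda_j^*$, and put $[S]_a:=\sigma_{a(j-1)+1}(S)$. The min-max principle gives
\[
[S+S']_{a+a'}\leq[S]_a+[S']_{a'},\qquad[SS']_{a+a'}\leq[S]_a[S']_{a'}.
\]
All but at most $2(j-1)$ indices satisfy both $b_i\leq b$ and $\Lambda_i\leq\Lambda$. Moreover, $\|\cR z\|_\diamond^2\lesssim\alpha z^t\bfR z$ by \eqref{eq:tail}. Lemma \ref{lem:matrices} therefore gives
\[
[\bfR]_2\lesssim\alpha b,\qquad[\cR]_2\lesssim\alpha b^{1/2},\qquad[\bfK^{-1}]_2+[\bfK^{-1/2}]_2\lesssim b\Lambda^{2\bar\nu}.
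\]
Together with \eqref{eq:formula} and \eqref{eq:holes}, it also gives $[I_p]_3+[I_\infty]_3\lesssim\gamma b^{1/2}\Lambda$. Inserting these bounds in \eqref{eq:identity} yields $[T]_9\lesssim\alpha\gamma b^{5/2}\Lambda^{1+2\bar\nu}$. This proves the case $\theta=1$.

For $\theta=0$, we have $[\Delta]_6\leq[I_p]_3+[I_\infty]_3$. Since $\bfR\leq\bfK$, the matrix $\bfR^{1/2}\bfK^{-1/2}$ is a contraction and $\sigma_1(\cR\bfK^{-1/2})\lesssim1$. Hence the identity
\[
\Delta\bfK^{1/2}=I_p\bfR^{1/2}(\bfR^{1/2}\bfK^{-1/2})-\cR\bfK^{-1/2}
\]
gives $[\Delta\bfK^{1/2}]_5\lesssim\gamma b\Lambda$. The remaining values of $\theta$ follow by taking weighted geometric means.
\end{proof}

To pass from singular values to $L^q$ norms, we associate with a linear map $T\colon\R^n\to H$ its square function
\[
S_T(x):=\Big(\sum_i(Te_i)(x)^2\Big)^{1/2}=\sup_{\|y\|_2=1}|(Ty)(x)|.
\]
Let $2\leq q<\infty$. For independent centered $\xi_i$ with $\E|\xi_i|^q\leq1$, symmetrization and the inequalities of Khintchine and Minkowski give $\E|\sum_ia_i\xi_i|^q\lesssim\|a\|_2^q$. For random signs, Jensen's inequality gives the reverse bound with constant one. Therefore
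\begin{equation}
\label{eq:khintchine}
\E\|T\xi\|_{L^q}^q\lesssim\|S_T\|_{L^q}^q,\qquad\cW_q(p)\leq\|S_\Delta\|_{L^q}\leq\cA_q(p)\lesssim\|S_\Delta\|_{L^q}.
\end{equation}

\begin{lemma}
\label{lem:square}
For $2\leq q<\infty$, we have $\|S_T\|_{L^q}^q\lesssim\frac1n\sum_j\sigma_j(T)^q$. The singular values may be taken with respect to $\|\cdot\|_\diamond$ or $\|\cdot\|_*$.
\end{lemma}

\begin{proof}
The singular value decomposition gives $S_T^2=\sum_j\sigma_j^2g_j^2$, with $g_j$ orthonormal for the chosen norm. Point evaluations are uniformly bounded by \eqref{eq:embed}, so Bessel's inequality gives $\sum_jg_j(x)^2\lesssim1$. By H\"older's inequality, $S_T^q\lesssim\sum_j\sigma_j^qg_j^2$. Now integrate and use $\|g_j\|_{L^2}^2\leq1/n$.
\end{proof}

\subsection{A lemma for the lower bound}

\begin{lemma}
\label{lem:lower}
Let $0<\epsilon\leq1$, and suppose that $X$ has an $\epsilon h$-separated subset $X'$ with at least $9n/10$ points. If $p\geq\max\{p_X,C_\epsilon n\}$, then $\cA_q(p)\geq c_\epsilon\alpha$ for $2\leq q<\infty$, and $\cW_q(p)\geq c_\epsilon n^{-1/q}\alpha$ for $2\leq q\leq\infty$.
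\end{lemma}

\begin{proof}
Constants here may depend on $\epsilon$. Choose $m\asymp n$ large enough for Lemma \ref{lem:separated}(b) to apply to $X'$, and let $p\geq m$. By \eqref{eq:identity},
\[
P_m\Delta=Q\,\bfK_p^{-1}\,\bfR\,\bfK^{-1},\qquad Qz:=\sum_iz_iK_m(\cdot,x_i).
\]
We bound each factor from below on a large subspace.

Let $z$ be supported on $X'$. Then $\|Qz\|_{L^2}^2\gtrsim n^{-2}z^t\bfD_mz\gtrsim\|z\|_2^2/n$. For a large constant integer $L$, Lemma \ref{lem:separated}(b) also gives
\begin{equation}
\label{eq:Rlower}
z^t\bfR z\gtrsim n^\beta(Lp)^{-1-\beta}\,z^t(\bfD_{Lp}-\bfD_p)z\gtrsim\alpha\|z\|_2^2,
\end{equation}
and hence $\|\bfR z\|_2\gtrsim\alpha\|z\|_2$. Such vectors $z$ form a subspace of codimension at most $n/10$.

By (P1) and dyadic summation, $\bfK-\bfK_{\lfloor n/10\rfloor}$ has trace at most $Cn$. The matrix $\bfK_{\lfloor n/10\rfloor}$ has rank at most $n/10$. So at most $n/5$ eigenvalues of $\bfK$ exceed a suitable constant, and the same holds for $\bfK_p\leq\bfK$. Each of $\bfK^{-1}$ and $\bfK_p^{-1}$ is thus bounded below by a constant on a subspace of codimension at most $n/5$.

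Taking preimages does not increase codimension. Hence $\|P_m\Delta y\|_{L^2}\gtrsim\alpha n^{-1/2}\|y\|_2$ on a subspace of dimension at least $2n/5$. The Hilbert--Schmidt norm of $P_m\Delta\colon\R^n\to L^2$ is therefore at least $c\alpha$, and
\[
\|S_\Delta\|_{L^2}\geq\|S_{J_m\Delta}\|_{L^2}\geq\|S_{P_m\Delta}\|_{L^2}\gtrsim\alpha.
\]
The bound for $\cA_q$ follows from \eqref{eq:khintchine}. There are also a point $x$ and a unit vector $y$ with $|J_m\Delta y(x)|\gtrsim\alpha$. By (P2), $\|\Delta y\|_{L^q}\gtrsim n^{-1/q}\alpha$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:quasi}}

\begin{proof}
Lemma \ref{lem:separated}(a), with $Z=X\setminus\{x_i\}$ and $a=1$, gives $\Lambda_i\leq2$ for a suitable $A$. Separation gives $b_i\lesssim1$, and density gives $\gamma_1\lesssim1$. By Lemmas \ref{lem:matrices} and \ref{lem:singular}, $p_X\leq C_0n$ and $\sigma_1(\Delta)\lesssim\alpha$. The upper bounds follow from \eqref{eq:embed}, \eqref{eq:khintchine} and Lemma \ref{lem:square}. After enlarging $C_0$, the lower bounds follow from Lemma \ref{lem:lower}.
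\end{proof}

\section{Proofs for Section \ref{sec:random}}
\label{app:random}

\subsection{Preparation}

\begin{lemma}
\label{lem:moments}
For random $X$ and every $0<r<\infty$, we have $\E\frac1n\sum_ib_i^r\leq C_r$ and $\E\frac1n\sum_j\gamma_j^r\leq C_r$.
\end{lemma}

\begin{proof}
Given $x_i$, the variable $b_i-1$ is a sum of $n-1$ independent terms in $[0,1]$, each with mean at most $C/n$. Hence $\E e^{b_i}\leq C$.

Let $1\leq u\leq1/h$, and take a maximal $uh/2$-separated subset of $\Omega$. It has at most $Cn$ points. Let $N$ be the number of them at distance more than $uh/2$ from $X$, so that $\E N\leq Cne^{-cu^d}$. Adding these $N$ points makes $X$ $uh$-dense. Thus at most $N$ indices $j$ have $\gamma_j>u^s$. For $u>1/h$ there are no such indices. Integrating in $u$ finishes the proof.
\end{proof}

\begin{lemma}
\label{lem:remez}
Let $P$ be a polynomial in two variables, of degree at most $m\geq1$ in each, whose coefficient vector has Euclidean norm one. For $\tau\geq0$, the set $\{|P|\leq\tau\}\cap[-1,1]^2$ has area at most $C\tau^{1/(2m)}$, with $C$ absolute.
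\end{lemma}

\begin{proof}
We may assume $\tau>0$. Suppose that a univariate polynomial of degree at most $m$ is bounded by $\tau$ on a closed subset of $[-1,1]$ of measure $a>0$. That set contains $m+1$ points with consecutive gaps at least $a/m$. Lagrange interpolation at these points bounds every coefficient by
\[
\tau\sum_{i=0}^m\frac{2^m(m/a)^m}{i!\,(m-i)!}\leq\tau(4e/a)^m.
\]
So if some coefficient has modulus at least $B$, then $a\leq4e(\tau/B)^{1/m}$.

Write $P=\sum_lP_l(\zeta_2)\zeta_1^l$. Some $P_l$ has a coefficient of modulus at least $1/(m+1)$. Hence $|P_l(\zeta_2)|\leq\sqrt\tau$ only on a set of measure at most $C\tau^{1/(2m)}$. For every other $\zeta_2$, apply the univariate estimate in $\zeta_1$ with $B=\sqrt\tau$.
\end{proof}

We also use the Mecke formula \cite[Chapter 4]{lp} in the following form. For a Poisson process with intensity measure $\lambda$, the expected sum of a function $F\geq0$ over ordered $a$-tuples of distinct points of the process equals $\int F\,d\lambda^{\otimes a}$.

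\subsection{Proof of Proposition \ref{prop:lagrange}}

\begin{proof}
Condition on $x_i=x$. The other points can be coupled with a Poisson process $Y$ of intensity $\lambda=2n\mu_0$ so that $Y$ contains them all, except with probability $e^{-cn}$. It is therefore enough to construct, outside an event of probability $C\exp(-n^{1/(3d)})$, a polynomial of degree $O(n^{1/d})$ that equals one at $x$ and vanishes on $Y$. Its sup norm must be bounded by a random variable whose $r$-th moment is at most $C_r$ for each $r<d$.

\medskip\noindent\emph{Step 1: assigning the points to cubes.}
Fix a constant $r_0\leq1$ such that orthogonal projection onto the tangent space at $x$ is bi-Lipschitz on $\Omega\cap B(x,r_0)$, uniformly in $x$. Let $j_*=\lceil\log_2(C_2n^{1/d})\rceil$ with $C_2\geq1$. Consider nested dyadic grids in $\R^D$, where the cubes of level $j$ have side $\ell_j=2^{j-j_*}r_0$ for $0\leq j\leq j_*$. Put $\vartheta=2^{D+1}$, and take the constant $C_2$ so large that every cube of level zero has $\lambda$-measure at most $(\log2)/\vartheta$. Note that $\ell_0\asymp h$.

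Give each cube of level $j$ the capacity $k_j=\lceil2^{j/3}\rceil$. Each point of $Y$ first arrives at its cube of level zero. A cube keeps as many of the arriving points as its capacity allows, say the first in lexicographic order, and passes the rest to its parent. Let $N_Q$ be the number of points arriving at $Q$.

We claim that $\E\vartheta^{N_Q}\leq2$. At level zero this follows from the Poisson generating function. If it holds for a cube $Q$ of level $j$, then
\[
\E\vartheta^{(N_Q-k_j)_+}\leq1+\vartheta^{-k_j}\big(\E\vartheta^{N_Q}-1\big)\leq1+1/\vartheta.
\]
The $2^D$ children of a cube pass on independent numbers of points, and $(1+1/\vartheta)^{2^D}\leq e^{1/2}<2$. This proves the claim by induction. By Markov's inequality, a cube of level $j$ passes on a point with probability at most $e^{-k_j}$.

Only boundedly many cubes of level $j_*$ meet $\Omega$. Hence, outside an event of probability $C\exp(-n^{1/(3d)})$, every point is kept at some level. We construct the polynomial in that case. A point kept at level $j$ is called \emph{near} if its distance from $x$ is less than $\ell_j$, and \emph{far} otherwise.

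\medskip\noindent\emph{Step 2: the far points.}
The far points of level $j$ can be split into $2^Dk_j$ sets that are $\ell_j$-separated: each set takes at most one point from each cube in one parity class. Apply Lemma \ref{lem:separated}(a) to each set with $a=2^{j/2}$, and multiply the resulting polynomials over all sets and levels. The product vanishes at all far points and is bounded by one. Its degree is at most
\[
C\sum_jk_j2^{j/2}/\ell_j\lesssim\ell_0^{-1}\sum_j2^{-j/6}\lesssim n^{1/d}.
\]
Its value at $x$ is at least $\prod_{j\geq0}(1-2^{-j/2-1})^{2^Dk_j}$, which is a positive constant. We divide by this value.

\medskip\noindent\emph{Step 3: a first bound for the near points.}
Let $L$ be the highest level of a near point, with $L=0$ if there is none. Fix $j$ and put
\[
\ell=\ell_j,\qquad B=\Omega\cap B(x,\ell),\qquad k=3^D\sum_{l\leq j}k_l\asymp2^{j/3}.
\]
Then $\lambda(B)\lesssim n\ell^d\leq k^C$. The ball $B(x,\ell_l)$ meets at most $3^D$ cubes of level $l$. So, on $\{L=j\}$, the near points form a set $S\subseteq Y\cap B$ with at most $k$ elements. If $j\geq1$, this event also forces one of $6^D$ specified cubes of level $j-1$ to pass on a point. Thus
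\begin{equation}
\label{eq:level}
\Prob(L=j)\leq Ce^{-ck}.
\end{equation}

Put $\psi(w)=\psi_{1/\ell}(w-x)$, so that $(1+|w-x|/\ell)\psi(w)\leq2$ on $\Omega$. For $z\in B\setminus\{x\}$, the polynomial
\begin{equation}
\label{eq:linear}
w\longmapsto\frac{(z-w)\cdot(z-x)}{|z-x|^2}\,\psi(w)
\end{equation}
has degree $O(1/\ell)$, equals one at $x$, vanishes at $z$, and is bounded by $2\ell/|z-x|$. For an integer $a\geq1$, let $\Gamma_a$ be the largest value of $\prod_{z\in Z}2\ell/|z-x|$ over sets $Z\subseteq Y\cap B$ with at most $a$ elements. For $r<d$, the Mecke formula gives
\begin{equation}
\label{eq:gamma}
\E\Gamma_a^r\leq\sum_{l=0}^a\Big(\int_B\Big(\frac{2\ell}{|z-x|}\Big)^rd\lambda(z)\Big)^l\leq k^{C_ra}.
\end{equation}
With $a=k$, this is too large to be offset by \eqref{eq:level}. We therefore treat most of $S$ with a single polynomial of low degree.

\medskip\noindent\emph{Step 4: treating most near points at once.}
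Since $d\geq2$, there are orthonormal tangent vectors $v_1,v_2$ at $x$. Put $\zeta_l(w)=v_l\cdot(w-x)/\ell$ for $l=1,2$, and
\[
m=\lceil\sqrt k\,\rceil,\qquad k'=\lceil k^{5/6}\rceil,\qquad\tau=\exp(-k^{5/6}).
\]
Let $\Psi(w)$ be the vector of the monomials $\zeta_1(w)^a\zeta_2(w)^{a'}$ with $0\leq a,a'\leq m$ and $(a,a')\neq(0,0)$. It has more than $k$ entries, $\Psi(x)=0$, and
\[
\|\Psi(w)\|_2\leq(m+1)(1+|w-x|/\ell)^{2m}.
\]
By the choice of $r_0$, the image of $\lambda|_B$ under $(\zeta_1,\zeta_2)$ is supported in $[-1,1]^2$ and has density at most $Cn\ell^d\leq k^C$. Let $E$ be a proper linear subspace. Lemma \ref{lem:remez}, applied to a unit vector orthogonal to $E$, gives
\[
\lambda\{w\in B:\dist(\Psi(w),E)\leq\tau\}\leq k^C\tau^{1/(2m)}.
\]
The same estimate with $0$ in place of $\tau$ and the Mecke formula show that, almost surely, any $k$ or fewer of the vectors $\Psi(z)$, $z\in Y\cap B$, are linearly independent.

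Let $\cB_j$ be the event that there are disjoint sets $S_0,S_1\subseteq Y\cap B$, with $|S_0|<k$ and $|S_1|=k'$, such that every vector in $\Psi(S_1)$ is within distance $\tau$ of $\spn\Psi(S_0)$. By the Mecke formula and $2m\leq4\sqrt k$,
\begin{equation}
\label{eq:bad}
\Prob(\cB_j)\leq\sum_{a<k}\lambda(B)^a\big(k^C\tau^{1/(2m)}\big)^{k'}\leq\exp\big(Ck\log k-k^{7/6}/4\big).
\end{equation}

Suppose that $L=j$, that $\cB_j$ does not occur, and that $|S|>k'$. Among the subsets $S'\subseteq S$ with $|S|-k'$ elements, choose one for which the parallelepiped spanned by $\Psi(S')$ has maximal volume. Fix $z\in S'$ and let $E=\spn\Psi(S'\setminus\{z\})$. By maximality, $\dist(\Psi(z),E)\geq\dist(\Psi(z'),E)$ for each of the $k'$ points $z'\in S\setminus S'$. As $\cB_j$ does not occur, $\dist(\Psi(z),E)>\tau$.

The basis dual to $\Psi(S')$ in its span therefore consists of vectors of norm less than $1/\tau$. Their sum $v$ satisfies $\|v\|_2\leq k/\tau$ and $v\cdot\Psi(z)=1$ for all $z\in S'$. So the polynomial
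\[
\big(1-v\cdot\Psi(w)\big)\,\psi(w)^{2m}
\]
equals one at $x$, vanishes on $S'$, and is bounded by $1+k(m+1)4^m/\tau\leq\exp(Ck^{5/6})$. We multiply it by the factors \eqref{eq:linear} for the $k'$ points of $S\setminus S'$.

If instead $|S|\leq k'$ or $\cB_j$ occurs, we use the factors \eqref{eq:linear} for all of $S$. In every case we obtain, on $\{L=j\}$, a polynomial of degree at most $Ck/\ell_j\lesssim n^{1/d}$ that equals one at $x$, vanishes on $S$, and is bounded by
\[
W_j:=\exp(Ck^{5/6})\,\Gamma_{k'}+\one_{\cB_j}\Gamma_k.
\]

\medskip\noindent\emph{Step 5: moments.}
By \eqref{eq:gamma}, \eqref{eq:bad} and H\"older's inequality with an exponent between $r$ and $d$, we have $\E\one_{\cB_j}\Gamma_k^r\leq C_r$. Hence $\E W_j^r\leq\exp(C_rk^{5/6}\log k)$ for every $r<d$. Choose $r<r'<d$. By \eqref{eq:level}, and since $k\asymp2^{j/3}$,
\[
\E W_L^r\leq\sum_j(\E W_j^{r'})^{r/r'}\,\Prob(L=j)^{1-r/r'}\leq C\sum_{j\geq0}\exp\big(C_rk^{5/6}\log k-c_rk\big)\leq C_r'.
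\]
The product of the polynomials from Steps 2 and 4 has degree at most $An^{1/d}$, with $A$ independent of $r$. It equals one at $x$, vanishes on $Y$, and is bounded by $CW_L$. Markov's inequality completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Take $A$ from Proposition \ref{prop:lagrange}, and put
\[
\cG:=\big\{\max_i\Lambda_i\leq\exp(n^{1/(4d)})\big\}.
\]
The proposition with $r=1$ and a union bound give $\Prob(\cG^c)\leq C\exp(-n^{1/(5d)})$. On $\cG$, Lemma \ref{lem:matrices} gives $p_X\leq C_0n$. For $r<d$, integrate the tail bound, with an exponent between $r$ and $d$, up to $\exp(n^{1/(4d)})$. This gives
\begin{equation}
\label{eq:lambda}
\E\,\one_\cG\frac1n\sum_i\Lambda_i^r\leq C_r+C\exp\big(rn^{1/(4d)}-cn^{1/(3d)}\big)\leq C_r'.
\end{equation}
So far we have used only $d\geq2$.

Let $T$ be $\Delta$ or $\Delta\bfK^{1/2}$. By Lemmas \ref{lem:square} and \ref{lem:singular}, on $\cG$,
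\[
\|S_T\|_{L^q}^q\lesssim\frac9n\sum_{j=1}^n\sigma_{9j-8}(T)^q\lesssim\frac{\alpha^{\theta q}}n\sum_{j=1}^n\gamma_j^q\,(b_j^*)^{3q}\,(\Lambda_j^*)^{(1+2\theta\bar\nu)q}.
\]
By \eqref{eq:condition}, the exponent of $\Lambda_j^*$ is less than $d$. Apply H\"older's inequality jointly in $j$ and $X$, and use \eqref{eq:lambda} and Lemma \ref{lem:moments}. We obtain
\begin{equation}
\label{eq:ST}
\E\,\one_\cG\|S_T\|_{L^q}^q\lesssim\alpha^{\theta q}.
\end{equation}

Now $f_p-f_\infty=\Delta\xi+\Delta(f|_X)$. For the first term, use \eqref{eq:khintchine} conditionally on $X$, and then \eqref{eq:ST}. For the second, write $f|_X=\bfK^{1/2}z$. By \eqref{eq:formula},
\[
\|z\|_2=\|I_\infty(f|_X)\|_H\leq\|f\|_H\lesssim1.
\]
Hence $|\Delta(f|_X)|\lesssim S_{\Delta\bfK^{1/2}}$ pointwise, and \eqref{eq:ST} applies again. This proves \eqref{eq:main}.

For the lower bound, note that $\Prob(\delta_i<\epsilon h)\leq C\epsilon^d$. For a small fixed $\epsilon$, Markov's inequality shows that, with probability at least $1/2$, at least $9n/10$ points have $\delta_i\geq\epsilon h$. These points form an $\epsilon h$-separated set. For large $n$, the intersection of this event with $\cG$ has probability at least $1/4$. On this intersection Lemma \ref{lem:lower} gives $\cA_q(p)\gtrsim\alpha$, once $C_0$ is enlarged.
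\end{proof}

\subsection{Proof of Theorem \ref{thm:worst}}

\begin{proof}
Fix a small $\eta>0$. We write $a\lessapprox a'$ if $a\leq n^{C\eta}a'$ for all large $n$, where $C$ does not depend on $\eta$. By \eqref{eq:lambda}, Lemma \ref{lem:moments} and Markov's inequality, with probability tending to one,
\[
\Lambda_1^*\leq n^{1/d+\eta},\qquad b_1^*\leq n^\eta,\qquad\gamma_1\leq n^\eta.
\]
Lemma \ref{lem:singular} then gives, for all $p\geq C_0n$,
\begin{equation}
\label{eq:opnorm}
\|\Delta y\|_\diamond\lessapprox\alpha n^{(1+2\bar\nu)/d}\|y\|_2.
\end{equation}
Together with \eqref{eq:embed}, this proves (a) when $\eta$ is small enough.

Let $\nu>1$. If $g$ involves only indices in $(m,2m]$, where $m\geq n$, then (P2) gives $h\Lip(g)\lesssim hm^{1/d+1/2}\|g\|_{L^2}\lesssim(n/m)^{(\nu-1)/d}\|g\|_H$. Summing over dyadic blocks, and applying (P2) to $P_ng$, we find for $g\in H$ and $m\geq n$ that
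\begin{equation}
\label{eq:lip}
h\Lip(g)\lesssim\|g\|_*,\qquad h\Lip(g-J_mg)\lesssim(n/m)^{(\nu-1)/d}\|g\|_H.
\end{equation}

Put $\delta=n^{-2/d+\eta}$. The number of pairs in $X$ at distance between $\delta/2$ and $\delta$ has mean comparable to $n^2\delta^d=n^{d\eta}$ and variance $O(n^2\delta^d+n^3\delta^{2d})$. By Chebyshev's inequality, such a pair $x_i,x_l$ exists with probability tending to one.

Let $p\geq n^2$, and put $v=e_i-e_l$ and $y=\bfR v$. For large $n$, Lemma \ref{lem:separated}(b) applies to $\{x_i,x_l\}$ at all indices $m\geq p$. As in \eqref{eq:Rlower}, this gives $v^ty\gtrsim\alpha$. Lemma \ref{lem:matrices} gives $\|y\|_2\lessapprox\alpha$. By \eqref{eq:lip}, and \eqref{eq:holes} with $j=1$,
\[
\alpha\lesssim v^ty=I_\infty y(x_i)-I_\infty y(x_l)\lesssim\frac\delta h\,\gamma_1\big(\|y\|_2^2+y^t\bfK^{-1}y\big)^{1/2}.
\]
Since $\delta/h=n^{-1/d+\eta}$, it follows for small $\eta$ that $y^t\bfK^{-1}y\gtrapprox\alpha^2n^{2/d}$.

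Let $F=P_p\Delta y$. By \eqref{eq:identity}, $F(x_i)-F(x_l)=v^t\bfR\bfK^{-1}y=y^t\bfK^{-1}y$. Combining this with \eqref{eq:opnorm}, we get
\[
h\Lip(F)\gtrapprox\alpha^2n^{3/d},\qquad\|F\|_H\leq\|\Delta y\|_\diamond\lessapprox\alpha^2n^{3/d}.
\]
Take $m=\lceil n^{1+C'\eta}\rceil$, with $C'$ large and independent of $\eta$. By \eqref{eq:lip}, $\Lip(F-J_mF)\leq\frac12\Lip(F)$ for large $n$. If $\eta$ is small, the range of $J_m$ lies in $V_{n^2}\subseteq V_p$, so $J_mF=J_m\Delta y$. By (P2),
\[
\alpha^2n^{3/d}\lessapprox h\Lip(J_m\Delta y)\lesssim hm^{1/d+1/q}\|\Delta y\|_{L^q}\lessapprox n^{1/q}\|\Delta y\|_{L^q}.
\]
Dividing by $\|y\|_2\lessapprox\alpha$ and taking $\eta$ small proves (b).
\end{proof}

\subsection{Proof of Theorem \ref{thm:div}}

\begin{proof}
Put $M=\frac1n\sum_it_i^q$. We first show that $M\to\infty$ in probability. For $u_0>1$, let $M_0=\frac1n\sum_i\min\{t_i,u_0\}^q\leq M$. For $u\geq1$ and $n\geq2$, we have $\Prob(t_i>u)\gtrsim u^{-d}$. Since $q\geq d$, this gives $\E M_0\geq c\log u_0$.

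Resampling one point affects only its own term and the terms of points within distance $h$ of its old or new position. The number of such points has bounded second moment. The Efron--Stein inequality thus gives $\operatorname{Var}M_0\lesssim u_0^{2q}/n$. As $u_0$ is arbitrary, $M\to\infty$ in probability.

Let $p_X\leq p\leq Ln$. The function $I_pe_i\in V_p$ equals one at $x_i$ and zero at the nearest other point of $X$. By (P2), $\|I_pe_i\|_{L^\infty}\geq c_Lt_i$, and then $\|I_pe_i\|_{L^q}^q\geq c_Lt_i^q/n$. Since $q\geq2$,
\[
\|S_{I_p}\|_{L^q}^q\geq\sum_i\|I_pe_i\|_{L^q}^q\geq c_LM.
\]

On the other hand, \eqref{eq:holes} and the bound $\bfK^{-1}\lesssim\diag(t_i^{2\nu})$ give $\sigma_{2j-1}(I_\infty)\lesssim\gamma_j(t_j^*)^\nu$ with respect to $\|\cdot\|_*$. By Lemma \ref{lem:square} and H\"older's inequality,
\[
\|S_{I_\infty}\|_{L^q}^q\lesssim\Big(\frac1n\sum_j\gamma_j^{q/(1-\nu)}\Big)^{1-\nu}M^\nu.
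\]
The first factor is bounded in probability by Lemma \ref{lem:moments}. Finally, \eqref{eq:khintchine} and the triangle inequality give
\[
\cA_q(p)\geq\|S_{I_p}\|_{L^q}-\|S_{I_\infty}\|_{L^q}.
\]
The two estimates above do not depend on $p$. Since $\nu<1$ and $M\to\infty$ in probability, the theorem follows.
\end{proof}

\end{document}
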